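# When is a product of qualitative classes a qualitative class?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative sign-matrices $A$ and $B$ always satisfy $\mathcal Q(A)\mathcal Q(B)\subseteq\mathcal Q(AB)$. Equality is a hypothesis in Briat's results on the sign-stability of Metzler block matrices. We determine the complexity of deciding this equality for each number of rows of $A$. It always holds for one row, it is $\Pi_2^p$-complete for two rows, and it is $\forall\exists\mathbb R$-complete for three or more rows. In the last case, deciding whether the product is dense in $\mathcal Q(AB)$ is also $\forall\exists\mathbb R$-complete. Thus a question about two zero patterns, with no numerical data, is as hard as an arbitrary universal-existential sentence over the reals. We also construct pairs of size polynomial in $k$ for which equality fails, although every positive matrix with entries within a factor $2^{2^k}$ of each other can be factored. Finally, we show that the hypothesis can be removed from the block sign-stability criterion.

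**Keywords:** Sign-matrices; qualitative classes; nonnegative factorization; theory of the reals

## 1. Introduction

Qualitative matrix theory studies the properties shared by all real matrices with a given sign pattern [1]. Products of such matrices occur when systems are interconnected through input and output maps of which only the signs are known. In his analysis of Metzler block matrices, Briat [2, Section 4] multiplies nonnegative sign-matrices and assumes that this loses no information, that is,
$$\mathcal Q(A)\mathcal Q(B)=\mathcal Q(AB).\tag{1}$$
He gives one pair that satisfies (1) and one that does not. Banaji and Rutherford [3] had also observed that the two sides can differ. The question of which pairs satisfy (1) does not seem to have been considered.

The closest results concern the factorization of one given matrix. Exact nonnegative factorization is NP-hard by Vavasis [4] and $\exists\mathbb R$-complete by Shitov [5]. For real factors with prescribed supports, Le, Riccietti and Gribonval [6] prove that best approximation is NP-hard. They also give a sufficient condition for all matrices with a given support to be products. Known $\forall\exists\mathbb R$-complete problems include the Hausdorff distance of semialgebraic sets [7, 8] and a variant of area-universality [9]. In these hardness results, numbers or polynomials in the input carry the encoding. In (1) the input consists of two patterns, and every nonzero entry of the matrix to be factored is universally quantified.

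We show that (1) always holds when $A$ has one row, is $\Pi_2^p$-complete when $A$ has two rows, and is $\forall\exists\mathbb R$-complete when $A$ has three or more. By transposition, the same classification holds for the number of columns of $B$. In particular, no combinatorial criterion that can be checked in NP, or even in $\Pi_2^p$, characterizes (1) for three rows unless that class equals $\forall\exists\mathbb R$.

The main difficulty is that we cannot prescribe any entry of the matrix. We therefore design patterns for which a matrix is easy to factor unless its entries obey a chosen system of inequalities. The remaining matrices encode the values of the universal variables. Several ingredients are borrowed. The conic description of nonnegative factorizations is standard [10], and Lemma 3.3 is the selector construction of Papadimitriou and Wolfe [11]. Lemma 4.4 is a construction of von Staudt type, with fixed pivots as in [12] and small variable ranges as in [13].

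**Outline:** Definitions are collected in Section 2. Section 3 treats two rows and Section 4 treats three or more. Section 5 contains two applications.

**Notations:** The standard basis vectors are $e_i$ and the all-ones vector is $\mathbf 1$. We write $\operatorname{cone}(\cdot)$ for the set of nonnegative combinations, and $\Delta$ for the simplex $\{u\ge0:\mathbf 1^Tu=1\}$. Vector inequalities are componentwise. All reductions are polynomial-time many-one reductions.

## 2. Preliminaries

**Definition 2.1** ([2]). Let $\mathbb S_{\ge0}^{m\times r}$ be the set of $m\times r$ matrices over $\{0,\oplus\}$. The qualitative class $\mathcal Q(A)$ consists of the real matrices that are positive where $A$ has $\oplus$ and zero elsewhere. For $B\in\mathbb S_{\ge0}^{r\times n}$, the entry $[AB]_{ij}$ is $\oplus$ if $[A]_{ik}=[B]_{kj}=\oplus$ for some $k$, and is $0$ otherwise. Finally,
$$\mathcal Q(A)\mathcal Q(B):=\{UV:\ U\in\mathcal Q(A),\ V\in\mathcal Q(B)\}.$$

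**Definition 2.2.** The pair $(A,B)$ is **exact** if (1) holds. It is **dense** if $\mathcal Q(A)\mathcal Q(B)$ is dense in $\mathcal Q(AB)$.

Let $u_1,\dots,u_r$ be the columns of $U$ and let $E_j:=\{k:[B]_{kj}=\oplus\}$. We call the vectors $u_k$, $k\in E_j$, the *generators* of column $j$. A matrix belongs to $\mathcal Q(A)\mathcal Q(B)$ if and only if, for some $U\in\mathcal Q(A)$, each of its columns is a combination of its generators with strictly positive coefficients. In particular, every pair with $m=1$ is exact.

**Lemma 2.3.** The following statements hold:

(a) Let $p\in\mathbb R^m$ be an interior point of $\operatorname{cone}(u_1,\dots,u_s)$. Then $p$ is a strictly positive combination of any $u_1',\dots,u_s'$ sufficiently close to $u_1,\dots,u_s$.

(b) The relation $p\in\operatorname{cone}(u_1,\dots,u_s)$ defines a closed subset of $\mathbb R^m\times\Delta^s$.

*Proof.* For small $\delta>0$, the vector $p-\delta\sum_ku_k$ is in the cone, so $p$ is a strictly positive combination of the $u_k$. These vectors contain a basis of $\mathbb R^m$. A small perturbation can therefore be compensated by a small change in the coefficients of that basis, which proves (a). In (b), the coefficients sum to $\mathbf 1^Tp$, so we can pass to convergent subsequences. ◇

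The class $\forall\exists\mathbb R$ consists of the problems that reduce to deciding sentences $\forall a\in\mathbb R^n\,\exists b\in\mathbb R^{n'}\,\varphi(a,b)$ with $\varphi$ quantifier-free. It lies between $\Pi_2^p$ and PSPACE. We use two known complete problems.

**Theorem 2.4** ([14]). Deciding Boolean sentences $\forall a\,\exists b\,\varphi(a,b)$, with $\varphi$ in conjunctive normal form (CNF), is $\Pi_2^p$-complete.

**Theorem 2.5** ([8, Corollary 1.3]). It is $\forall\exists\mathbb R$-complete to decide sentences
$$\forall a\in[-1,1]^n\ \exists b\in[-1,1]^{n'}:\ \varphi(a,b),\tag{2}$$
where $\varphi$ is built with $\wedge$ and $\vee$ from non-strict inequalities between terms over $0,1,+,-,\times$.

## 3. Products with two rows

With two rows, factorization depends only on the order of the slopes of the columns. This gives the upper bound, and it turns exactness into a property of a hypergraph.

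### 3.1. Preliminary results

We may delete the zero columns of $A$ with the corresponding rows of $B$, and then the zero columns of $B$. The *slope* of a nonzero $v\in\mathbb R^2_{\ge0}$ is $\log(v_2/v_1)\in[-\infty,\infty]$. In this section, $p_j$ denotes the slope of column $j$ of the matrix to be factored, and $u(k)$ denotes the slope of $u_k$. Column $j$ is a strictly positive combination of its generators if and only if
$$\min_{k\in E_j}u(k)<p_j<\max_{k\in E_j}u(k)\qquad\text{or}\qquad u(k)=p_j\ \text{ for all }k\in E_j.\tag{3}$$
We regard the sets $E_j$ as the edges of a hypergraph, and say that $u$ *realizes* $p$ if (3) holds for every edge. This proves the following result.

**Lemma 3.1.** Let $A\in\mathbb S_{\ge0}^{2\times r}$ have no zero entry and let $B\in\mathbb S_{\ge0}^{r\times n}$ have no zero column. Then $(A,B)$ is exact if and only if every $p\in\mathbb R^n$ is realized by some $u\in\mathbb R^r$.

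**Example 3.2.** The triangle gives an exact pair, because the three equations $u(k)+u(l)=2p_{kl}$ are always solvable. Exactness is lost when one edge is duplicated. Indeed, the value $0$ on the original edges forces $u=0$, so the duplicate cannot have the value $1$.

**Lemma 3.3** (after [11]). Let $\Psi=C_1\wedge\dots\wedge C_s$, $s\ge3$, be a CNF in which no clause contains a variable twice. Take new variables $t_1,\dots,t_s$, put $T_i:=\bigvee_{k\ne i}t_k$, and let $\Gamma$ consist of the clauses
$$C_i\vee T_i,\qquad \neg\ell\vee\neg t_i\vee T_i\quad(\ell\in C_i),\qquad \neg t_i\vee\neg t_k\quad(i<k).\tag{4}$$
Then:

(a) An assignment of the variables of $\Psi$ extends to one satisfying $\Gamma$ if and only if it satisfies $\Psi$.

(b) For every clause $D$ of $\Gamma$, we can fix the $t_k$ and the variables of at most one $C_i$ so that $D$ is the only false clause, whatever the other variables are.

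*Proof.* The third type of clause allows at most one true $t_i$. If exactly one is true, the first two types contradict each other. If none is true, $\Gamma$ reduces to $\Psi$. This proves (a).

For a clause of the first type, make $t_i$ the only true selector and make all literals of $C_i$ false. For the second type, do the same but make $\ell$ true. For the third type, make $t_i$ and $t_k$ the only true selectors. This proves (b). ◇

### 3.2. Main result

**Theorem 3.4.** Deciding whether $(A,B)$ is exact is $\Pi_2^p$-complete when $A$ has two rows. This remains true when all entries of $A$ are $\oplus$.

*Proof.* **Membership.** The patterns determine which slopes are infinite, and (3) depends only on the order of the slopes, including ties. We may therefore take the finite $p_j$ in $(r+1)\{1,\dots,n\}$ and the finite $u(k)$ in $\{1,\dots,(r+1)(n+1)\}$. This gives a $\Pi_2^p$ description.

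**Construction.** Consider a Boolean sentence $\forall a\,\exists b\,\varphi(a,b)$ with $a\in\{0,1\}^{N-4}$. Let $\mathcal H$ be obtained from the nonconstant vectors in $\{0,1\}^N$ by removing $(1,1,0,0,a)$ and its complement whenever $\varphi(a,\cdot)$ is unsatisfiable. The set $\mathcal H$ is closed under complementation and contains every $e_g$. It contains all nonconstant vectors if and only if the sentence is true.

Introduce *shared* variables $h_1,\dots,h_N,h_1',\dots,h_N'$ and $d$. For $g=1,\dots,N$, consider the condition
$$h\in\mathcal H,\qquad h'=\neg h,\qquad d=h_g.\tag{$5_g$}$$
By naming subformulas, we construct a CNF $\Psi_g$ in the shared variables and some private ones, which is satisfiable for given shared values exactly when $(5_g)$ holds. We use a private copy of each shared variable, tied to it by two clauses. In this way every shared variable occurs in $\Psi_g$, and each clause contains at most one of them. We may assume that Lemma 3.3 applies, and we let $\Gamma_g$ be the resulting CNF.

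The hypergraph has a vertex $f$, one vertex for each variable, and a vertex $\neg_gv$ for each $g$ and each variable $v$ of $\Gamma_g$. The vertex $\neg_gv$ represents the literal $\neg v$ in $\Gamma_g$. *Block* $g$ consists of the *pair edges* $\{v,\neg_gv\}$ and the *clause edges* $D\cup\{f\}$, $D\in\Gamma_g$. We show that every $p$ is realizable if and only if the sentence is true. Below, $T$ is any number larger than all $|p_j|$.

**If $p$ is nonconstant on some block $g$, then it is realizable.** Call a clause edge and a pair edge of this block adjacent if they have a common vertex $\ell$ that is not a shared variable. This adjacency graph is connected. Indeed, the clauses $\neg t_i\vee\neg t_k$ connect the pair edges of the selectors, every clause contains a selector literal, and every variable occurs negated in (4).

Hence some adjacent edges $D\cup\{f\}$ and $\{v,\neg_gv\}$ have different values. Replacing $(p,u)$ by $(-p,-u)$ if necessary, we may assume that the clause edge has the smaller one. Choose $\theta$ strictly between the two values.

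The assignment in Lemma 3.3(b) fixes at most one shared variable. The shared assignment $h=e_g$, $h'=\neg h$, $d=0$ and its complement both satisfy $(5_{g'})$ for all $g'\ne g$, and one of them agrees with the fixed value. There is therefore an assignment of all variables for which $D$ is the only false clause in $\Gamma_1,\dots,\Gamma_N$.

Put $u=T$ on the true literals and $u=-T$ on the false literals and on $f$, except that $u(\ell)=\theta$. The two chosen edges span the intervals $(-T,\theta)$ and $(\theta,T)$. Since $\ell$ is false and lies in only one pair edge, every other edge spans $(-T,T)$. Thus $u$ realizes $p$.

**If the sentence is true, then every $p$ is realizable.** It remains to consider $p$ with a constant value $c_g$ on each block $g$. If all $c_g$ are equal, take $u$ constant. Otherwise, choose $\theta\notin\{c_1,\dots,c_N\}$ between the smallest and the largest, and set $h_g=1$ exactly when $c_g<\theta$. Then $h\in\mathcal H$.

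For each $g$, choose a satisfying assignment of $\Gamma_g$ with this $h$, with $h'=\neg h$ and with $d=h_g$. Put $u=T$ on true literals and $u=-T$ on false literals and on $f$, except that $u(d)=\theta$. In block $g$, true literals lie above $c_g$, while false literals and $f$ lie below it. Hence (3) holds.

**If the sentence is false, then some $p$ is not realizable.** Take a nonconstant $h^*\notin\mathcal H$. Give block $g$ the value $c_g=-1$ if $h_g^*=1$, and $c_g=1$ otherwise. Suppose that $u$ realizes these values, and put $\sigma_g:=\operatorname{sgn}(u-c_g)$. On every edge of block $g$, the function $\sigma_g$ vanishes identically or takes both nonzero signs. In particular, $\sigma_g(\neg_gv)=-\sigma_g(v)$. There are two cases.

- Suppose that $\sigma_g(f)=0$. The third type of clause in (4) gives $\sigma_g(t_i)=-\sigma_g(t_k)$ for all $i\ne k$. Since $s\ge3$, these signs vanish. The second type then shows that $\sigma_g$ vanishes on all variables of $\Gamma_g$. In particular, $u(h_1)=u(h_1')$.
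- Suppose that $\sigma_g(f)\ne0$. Declare a literal true if its sign is $-\sigma_g(f)$. This partial assignment satisfies every clause, so all its completions satisfy $(5_g)$. Changing a single shared variable destroys $(5_g)$, so every shared variable is assigned. In particular, $u(h_i)$ and $u(h_i')$ lie strictly on opposite sides of $c_g$.

If the first case held for one block, it would thus hold for all, and all $c_g$ would equal $u(f)$. So the second case holds for every block. It follows that
$$s_i:=\sigma_g(h_i)=\operatorname{sgn}\big(u(h_i)-u(h_i'))$$
does not depend on $g$. Since $\mathcal H$ is closed under complementation, it contains the indicator vector of $\{i:s_i=1\}$.

The condition $d=h_g$ gives $\operatorname{sgn}(u(d)-c_g)=s_g$. The $s_g$ are nonzero and not all equal, so $-1<u(d)<1$ and $s_g=-c_g$. The indicator vector is therefore $h^*$, a contradiction. Lemma 3.1 and Theorem 2.4 complete the proof. ◇

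## 4. Products with three or more rows

The reduction uses three lemmas. The first builds a pair $(A,B)$ that offers a choice between several factorization problems, which we call tests. The second supplies tests that accept a matrix whenever its entries violate given inequalities. The third encodes the existential part of (2) in plane geometry.

### 4.1. Preliminary results

**Definition 4.1.** A **configuration** is a finite family $(p^j)_{j\in\mathcal N}$ of vectors in $\mathbb R^3_{>0}$, also called columns. A **test** $\mu$ consists of a set $J_\mu\subseteq\mathcal N$, its own finite set of unknown vectors, and one condition
$$p^j\in\operatorname{cone}\big(K_j^\mu\cup\{e_i:i\in S_j^\mu\}\big)$$
for each $j\in J_\mu$. Here $K_j^\mu$ is a set of unknowns and $\emptyset\ne S_j^\mu\subseteq\{1,2,3\}$.

A configuration **weakly passes** $\mu$ if all these conditions hold for some values of the unknowns in $\mathbb R^3_{\ge0}\setminus\{0\}$. It **strongly passes** $\mu$ if such values can be chosen with every $p^j$, $j\in J_\mu$, in the interior of its cone. A family of tests is **separated** if $|J_\mu\cap J_\nu|\le1$ whenever $\mu\ne\nu$.

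Both notions of passing are preserved when all columns are multiplied by the same positive diagonal matrix. The unknowns can be normalized to lie in $\Delta$, so weak passing is a closed condition by Lemma 2.3(b).

**Lemma 4.2** (Choosing a test). From a nonempty separated family of tests, one can construct in polynomial time a pair $(A,B)$ with the following properties. The matrix $A$ consists of the pattern of $I_3$ followed by all-$\oplus$ columns. All entries of $AB$ are $\oplus$, and its column index set contains $\mathcal N$. Moreover:

(a) A positive matrix whose columns in $\mathcal N$ strongly pass some test belongs to $\mathcal Q(A)\mathcal Q(B)$.

(b) If some configuration weakly passes no test, then $(A,B)$ is not dense.

*Proof.* Up to scaling, the first three columns of $U\in\mathcal Q(A)$ are $e_1,e_2,e_3$. We call the other columns *free vectors*. They are the unknowns of all tests, three vectors $g_\mu^1,g_\mu^2,g_\mu^3$ for each test $\mu$, and three vectors $h_j^1,h_j^2,h_j^3$ for each $j\in\mathcal N$. Indices in $\{1,2,3\}$ are read cyclically. The generators of column $j\in\mathcal N$ are
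$$\{h_j^1,h_j^2,h_j^3\}\cup\bigcup_{\mu:\,j\in J_\mu}K_j^\mu .$$

For each test $\mu$, let $L_\mu$ be the following list of requirements:

- $g_\mu^2=e_2$ and $g_\mu^3=e_3$;
- for $j\in J_\mu$, $h_j^i=e_i$ if $i\in S_j^\mu$, and $h_j^i=e_{\min S_j^\mu}$ otherwise;
- $u=e_{\min S_j^\mu}$ for every unknown $u$ of every test $\nu\ne\mu$ with $J_\mu\cap J_\nu=\{j\}$.

Because the family is separated, no free vector occurs twice in $L_\mu$.

For a set $K$ of free vectors, a *control column* $C(i,K)$ is a column with generators $K\cup\{e_l:l\ne i\}$. We add the control column $C(1,\{g_\mu^1:\mu\text{ a test}\})$. For each $\mu$ and each requirement $u=e_i$ in $L_\mu$, we also add $C(i,\{g_\mu^{i-1},u\})$. This defines $B$.

**Proof of (a).** Suppose that $\mu$ is strongly passed, and give its unknowns values that show this. Put $g_\mu^1=e_1$ and impose $L_\mu$. Put $g_\nu^i=e_{i+1}$ for $\nu\ne\mu$, and $h_j^i=e_i$ for $j\notin J_\mu$. Choose the remaining free vectors arbitrarily in $\Delta$.

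Every column outside $J_\mu$, including every control column, now has $e_1,e_2,e_3$ among its generators. Hence each column of the matrix is interior to the cone of its generators. Perturb the free vectors to make them positive, and apply Lemma 2.3(a).

**Proof of (b).** Let $M_0$ consist of the given configuration together with the vector $e_i$ in each control column $C(i,K)$. Suppose that $(A,B)$ is dense. Then $M_0$ is a limit of products. Normalize the columns of the left factors and pass to a subsequence. By Lemma 2.3(b), we obtain free vectors in $\Delta$ for which each column of $M_0$ lies in the cone of its generators.

For a control column $C(i,K)$, this forces some member of $K$ to equal $e_i$. So $g_\mu^1=e_1$ for some $\mu$. The columns $C(2,\{g_\mu^1,g_\mu^2\})$ and $C(3,\{g_\mu^2,g_\mu^3\})$ then give $g_\mu^2=e_2$ and $g_\mu^3=e_3$. Since $g_\mu^{i-1}\ne e_i$ for every $i$, all requirements in $L_\mu$ hold.

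For $j\in J_\mu$, every generator outside $K_j^\mu$ is therefore some $e_i$ with $i\in S_j^\mu$. The configuration weakly passes $\mu$, a contradiction. ◇

A positive column $p$ has three kinds of *ratios*:
$$x(p):=p_2/p_1,\qquad z(p):=p_3/p_2,\qquad y(p):=p_3/p_1=x(p)z(p).$$

**Lemma 4.3** (Enforcing inequalities). Let $\Sigma$ be a finite system of inequalities $F<G$. Assume that each side is given by a straight-line program with operations $+$ and $\times$, whose inputs are $1$, auxiliary positive variables, and the ratios $x(p^j),y(p^j)$, $j\in\mathcal N_0$. One can construct in polynomial time a set $\mathcal N\supset\mathcal N_0$, an index $o\in\mathcal N\setminus\mathcal N_0$ and a separated family of tests, each involving at most one index of $\mathcal N_0$, such that:

(a) If a configuration with $p^o=\mathbf 1$ strongly passes no test, then it satisfies all the inequalities $F\le G$ for some positive values of the auxiliary variables.

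(b) If $(p^j)_{j\in\mathcal N_0}$ satisfies $\Sigma$ for some positive values of the auxiliary variables, then it extends to a configuration that weakly passes no test.

*Proof.* We assume $p^o=\mathbf 1$ throughout, so $1$ is a ratio of every kind. Each auxiliary variable is represented by the $x$-ratio of a new column.

Say that a set of tests, possibly involving new columns, *guards* $F<G$ if it has two properties:

- if none of its tests is strongly passed, then $F\le G$;
- if $F<G$, then the new columns can be chosen so that none of its tests is weakly passed.

It suffices to guard every inequality in $\Sigma$. Each use of a construction below receives its own new columns.

**Step 1: ratios of the same kind.** Let $\rho(p)=p_i/p_k$, and let $l$ be the third index. For distinct columns $p,q$, consider the *order test*
$$p\in\operatorname{cone}(u,e_i,e_l),\qquad q\in\operatorname{cone}(u,e_k,e_l).$$
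Weak passing implies $u_i,u_k>0$ and $\rho(q)\le u_i/u_k\le\rho(p)$. If $\rho(q)<\theta<\rho(p)$, then $u=\theta e_i+e_k$ shows strong passing. So this test guards $\rho(p)<\rho(q)$. To keep the family separated, we always use instead two order tests, for $\rho(p)<\rho(w)$ and $\rho(w)<\rho(q)$, with a new *middle column* $w$.

**Step 2: arbitrary ratios.** If $\alpha$ is an $x$-ratio and $\gamma$ is a $y$-ratio, we guard $\alpha<\gamma$ by taking a new column $w$ and guarding
$$\alpha<x(w),\qquad 1<z(w),\qquad y(w)<\gamma .$$
If $\alpha$ is a $z$-ratio, exchange the roles of $x$ and $z$. Reversing all three inequalities guards $\alpha>\gamma$. Any two ratios can now be compared through $\alpha<y(w')<\gamma$, with $w'$ new.

**Step 3: products.** For arbitrary ratios, we guard $\alpha\beta<\gamma$ through $\alpha<x(w)$, $\beta<z(w)$ and $y(w)<\gamma$. Reversing these inequalities guards $\alpha\beta>\gamma$.

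**Step 4: sums.** Take new columns $p,q,r$ and put
$$\sigma:=\frac{x(p)}{x(q)}+\frac{y(p)}{y(r)}.$$
To guard $\alpha+\beta<\gamma$, we guard
$$\alpha<x(p),\qquad\beta<y(p),\qquad x(q)<\gamma,\qquad y(r)<\gamma,\tag{6}$$
and add the *sum test*
$$p\in\operatorname{cone}(u,v,e_2,e_3),\qquad q\in\operatorname{cone}(u,e_1,e_3),\qquad r\in\operatorname{cone}(v,e_1,e_2).$$
If this test is weakly passed, its last two conditions give $u_2\ge x(q)u_1$ and $v_3\ge y(r)v_1$. The linear form $w\mapsto w_2/x(q)+w_3/y(r)-w_1$ is then nonnegative on $u,v,e_2,e_3$, so $\sigma\ge1$. If $\sigma>1$, the test is strongly passed with $u=(1,\xi,0)$ and $v=(1,0,\eta)$, where $\xi$ and $\eta$ are slightly larger than $x(q)$ and $y(r)$.

The non-strict form of (6) and $\sigma\le1$ imply $\alpha+\beta\le\gamma$. Conversely, if $\alpha+\beta<\gamma$, we can satisfy (6) with $\sigma<1$. Both guarding properties follow.

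To guard $\alpha+\beta>\gamma$, reverse (6) and use the sum test
$$p\in\operatorname{cone}(u,v,e_1),\qquad q\in\operatorname{cone}(u,e_2,e_3),\qquad r\in\operatorname{cone}(v,e_2,e_3).$$
If $\sigma<1$, it is strongly passed with $u,v$ as above and $\xi,\eta$ slightly smaller than $x(q),y(r)$. This gives the first guarding property.

If this test is weakly passed, then $u_1,v_1>0$, $u/u_1\le q/q_1$ and $v/v_1\le r/r_1$. Hence
$$\sigma\le1+\max\{y(q)/y(r),\ x(r)/x(q)\}.\tag{7}$$
When $\alpha+\beta>\gamma$, we can satisfy the reversed inequalities (6) with $\sigma>1$. The ratios $y(q)$ and $x(r)$ are still unconstrained, and choosing them small violates (7). This gives the second property.

**Step 5: programs.** Give each gate a new ratio. In the program for $F$, require it to be larger than the sum or product of the ratios of its inputs. In the program for $G$, require it to be smaller. Finally, require the output ratio of $F$ to be smaller than that of $G$. The non-strict forms of these requirements imply $F\le G$ by monotonicity. If $F<G$, the strict forms can be satisfied with ratios close to the true gate values. Steps 2–4 guard all the requirements.

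It remains to check separation. A middle column belongs to exactly two order tests, and their other columns are distinct. The sum tests involve pairwise disjoint triples of new columns. Hence the family is separated, and each test involves at most one index of $\mathcal N_0$. ◇

**Lemma 4.4** (Segments through prescribed points). From a sentence (2), one can construct in polynomial time a multigraph and, for each edge $\kappa$, a rational affine map $P_\kappa:\mathbb R^n\to\mathbb R^2$ with $P_\kappa>\mathbf 1$ on $[-1,1]^n$. For each $a\in[-1,1]^n$, the following are equivalent:

(a) There is a $b\in[-1,1]^{n'}$ with $\varphi(a,b)$.

(b) The vertices can be placed in $\mathbb R^2_{>0}$ so that, for each edge $\kappa$, the point $P=P_\kappa(a)$ lies on the segment joining its ends, and these ends $w,w'$, suitably ordered, satisfy
$$w_1+1<P_1<w_1'-1,\qquad w_2'+1<P_2<w_2-1.\tag{8}$$

(c) There are vectors $u_w\in\mathbb R^3_{\ge0}\setminus\{0\}$ such that $(1,P_\kappa(a))\in\operatorname{cone}(u_w,u_{w'})$ for each edge $\kappa=ww'$.

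*Proof.* **An equivalent system of equations.** Add the conditions $1-b_i^2\ge0$ to $\varphi$. Replace each atom $t\ge0$ by $(t-s^2)^2$ with a new variable $s$, each conjunction by a sum, and each disjunction by a product. The resulting term has polynomial length $L$, and it has a real zero for the given $a$ exactly when (a) holds. In that case we may take $s=\sqrt{\max(t,0)}$, and all subterms then have modulus at most $2^{L^2}$.

Introduce a variable for each subterm, and scale all variables by $\varepsilon:=2^{-L^2}/40$. A product equation becomes $\varepsilon v''=vv'$, which we write as two product equations using a new variable and a variable set equal to $\varepsilon$. We obtain equations that express sums, products and the constants $0,\varepsilon,\varepsilon a_i$. If they are solvable, they have a solution with all moduli at most $1/40$.

We now replace each product $\pi=vd$ by
$$c'=c+c,\quad c''=c'+\pi,\quad v=c''+c'',\quad d'=d+c,\quad v(\tfrac12-d'+c)=2c,$$
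where $c,c',c'',d'$ are new. The first three equations say that $2c=v/2-\pi$, so the last two are equivalent to $\pi=vd$. We then replace each sum $v''=v+v'$ by $v+v'=2c$ and $v''+0=2c$, with $c$ new. The final system has three types of equations:
$$\text{(C)}\ \ v=\gamma\in\{0,\varepsilon,\varepsilon a_i\},\qquad\text{(A)}\ \ v+v'=2v'',\qquad\text{(P)}\ \ v(\tfrac12-v'+v'')=2v''.$$
It is solvable over $\mathbb R$ exactly when (a) holds, and it then has a solution with all moduli at most $1/20$.

**The multigraph.** We work in auxiliary coordinates $(X,Y)$, related to those of the statement by the invertible affine map
$$(X,Y)\mapsto\big(100+4(Y-2X),\ 100+4(3X-Y)\big).\tag{9}$$
We call $P_\kappa(a)$ the *pivot* of $\kappa$. To *confine* a vertex to a line, we join it to a new vertex by two parallel edges whose pivots are distinct points of that line.

For each variable $v$, create vertices $v_{-1},v_0,v_1,v_*$. Confine the first three to $X=0$ with pivots $(0,3),(0,4)$. Confine $v_*$ to $X=3$ with pivots $(3,3),(3,4)$. For $h=-1,0,1$, join $v_*$ to $v_h$ with pivot $(1,h)$. The equations are represented as follows.

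- For (C), confine $v_0$ to $Y=\gamma$ with pivots $(1,\gamma),(2,\gamma)$.
- For (A), join a new vertex to $v_{-1},v''_0,v'_1$ with respective pivots $(1,-1),(1,0),(1,1)$.
- For (P), join a new vertex to $v''_0,v'_1,v_0$ with respective pivots $(1,0),(1,1),(2,0)$.

We call the vertices $v_*$ and the new vertices for (A) and (P) *centres*. A projective point $(X:Y:Z)$, where $Z=1$ is the auxiliary plane, is collinear with $(0,s)$ and a pivot $(d,h)$, $d\ne0$, exactly when
$$s(X-dZ)=hX-dY.\tag{10}$$
For the point $(\alpha:-\beta:\alpha-1)$, this becomes
$$s=\alpha h+\beta\ \text{ for the pivot }(1,h),\qquad s(2-\alpha)=2\beta\ \text{ for the pivot }(2,0).\tag{11}$$

**Proof of (c) ⇒ (a).** Regard the $u_w$ as projective points. The ends and the pivot of each edge are collinear. For a confined vertex, two independent pivot vectors lie in the span of the two ends, so the vertex lies on the prescribed projective line.

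Under (9), the lines $X=0$ and $X=3$ have negative slope. Their points at infinity therefore have no nonnegative representative, and all $v_h$ and $v_*$ are finite points.

Every centre has two distinct pivots of the form $(1,h)$. If its coordinates satisfied $X=Z$, then (10) would give $X=Y=Z=0$. So each centre can be written as $(\alpha:-\beta:\alpha-1)$, and (11) applies.

For $v_*$ we have $\alpha=3/2$. Define the value of $v$ to be the corresponding $\beta$, so that $v_h=(0,v+3h/2)$. The equations (C) follow at once. At a centre for (A) or (P), formula (11) gives
$$\beta=v'',\qquad\alpha=\tfrac32+v'-v''.\tag{12}$$
The remaining edge gives $v-\frac32=\beta-\alpha$ in the first case and $v(2-\alpha)=2\beta$ in the second. These are (A) and (P).

**Proof of (a) ⇒ (b).** Take a solution with all moduli at most $1/20$. Place $v_h$ at $(0,v+3h/2)$ and $v_*$ at $(3,-2v)$. Place each other centre at $(\alpha,-\beta)/(\alpha-1)$, with $\alpha,\beta$ given by (12). Since $\alpha\in[1.4,1.6]$, it has $8/3\le X\le7/2$ and $|Y|\le1/8$. Place the vertices used for confinement at $(0,5)$, $(3,5)$ or $(3,\gamma)$, as appropriate.

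By (11), every pivot lies on its segment. All vertices and pivots lie in $[0,4]\times[-2,5]$, which (9) maps into $[60,\infty)^2$. On a vertical segment, the pivot is at distance at least $1$ from both ends. Every other segment has slope in $[-1,1]$, and its pivot is at horizontal distance at least $2/3$ from both ends. In both cases, moving from the pivot to an end changes the two coordinates in (9) in opposite directions, each by at least $8/3$. This proves (8).

**Proof of (b) ⇒ (c).** Take $u_w=(1,w)$. ◇

### 4.2. Main results

**Theorem 4.5.** From a sentence (2), one can construct in polynomial time nonnegative sign-matrices $A$ and $B$, where $A$ has three rows and $AB$ has no zero entry, for which the following are equivalent:

(a) The sentence is true.

(b) The pair $(A,B)$ is exact.

(c) The pair $(A,B)$ is dense.

*Proof.* Take the multigraph of Lemma 4.4. Let $\mathcal N_0$ consist of the pairs $(\kappa,i)$, where $\kappa$ is an edge and $i\in\{1,2,3\}$. The *main test* has an unknown $u_w$ for each vertex, and the conditions
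$$p^{\kappa,i}\in\operatorname{cone}(u_w,u_{w'},e_i),\qquad\kappa=ww',\quad i=1,2,3.$$
Write $q^{\kappa,i}:=(x(p^{\kappa,i}),y(p^{\kappa,i}))$, and put $s_1=-1$ and $s_2=s_3=1$. Let $\Sigma$ be the system
$$-\mathbf 1<a<\mathbf 1,\qquad t\mathbf 1<s_i\big(q^{\kappa,i}-P_\kappa(a)\big)<\mathbf 1\quad\text{for all }(\kappa,i),\tag{13}$$
with auxiliary positive variables $t$ and $a_k+2$, $k=1,\dots,n$. These inequalities are linear with rational coefficients. They take the form required in Lemma 4.3 after we clear denominators, move negative terms across and add $1$ to both sides. The integer coefficients are computed from their binary expansions.

The tests given by Lemma 4.3, together with the main test, form a separated family. Let $(A,B)$ be the pair given by Lemma 4.2. The implication (b) ⇒ (c) is immediate.

**Proof of (a) ⇒ (b).** By Lemma 4.2(a), it suffices to show that every configuration strongly passes some test. After a diagonal scaling, we may assume that $p^o=\mathbf 1$. Suppose that none of the tests from Lemma 4.3 is strongly passed. Then the non-strict form of (13) holds with $t>0$. Thus, for some $a\in[-1,1]^n$,
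$$q^{\kappa,i}\in P_\kappa(a)+s_i\,(0,1]^2\quad\text{for all }(\kappa,i).$$
Place the vertices as in Lemma 4.4(b), and put $u_w=(1,w)$. Fix an edge $\kappa=ww'$ and write $q=q^{\kappa,i}$. By (8), the line $ww'$ has negative slope and
$$w_1<q_1<w_1',\qquad w_2'<q_2<w_2 .$$

For $i=2,3$, the point $q$ lies strictly above this line. It is therefore obtained from an inner point of the segment by a positive horizontal shift, and from another inner point by a positive vertical shift.

For $i=1$, the point $q$ lies strictly below the line, and $w_2'/w_1'<q_2/q_1<w_2/w_1$. It is therefore interior to the triangle with vertices $0,w,w'$.

In all three cases, $(1,q)$ is interior to $\operatorname{cone}(u_w,u_{w'},e_i)$. Hence the main test is strongly passed.

**Proof of (c) ⇒ (a).** Suppose that the sentence is false. The set of $a$ for which a suitable $b$ exists is a projection of a compact set, so it is closed. We can thus choose $a\in(-1,1)^n$ for which no such $b$ exists.

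We claim that the columns $p^{\kappa,i}=(1,P_\kappa(a))$ do not weakly pass the main test. Suppose that they do, with vectors $u_w$. By Lemma 4.4, some edge $\kappa=ww'$ has $(1,P_\kappa(a))\notin\operatorname{cone}(u_w,u_{w'})$. Choose a linear form $\lambda$ that is nonnegative on this cone and negative at $(1,P_\kappa(a))$. The three conditions for $\kappa$ force $\lambda(e_i)<0$ for $i=1,2,3$. Since $u_w$ is nonnegative and nonzero, this gives $\lambda(u_w)<0$, a contradiction.

Weak passing is a closed condition. So, for small $\delta\in(0,1)$, the columns
$$p^{\kappa,i}=\big(1,\ P_\kappa(a)+s_i\delta\mathbf 1\big)$$
do not weakly pass the main test either. They satisfy (13) with $t=\delta/2$. By Lemma 4.3(b), they extend to a configuration that weakly passes no test. Lemma 4.2(b) shows that $(A,B)$ is not dense. ◇

We can now state the full classification.

**Theorem 4.6.** Consider pairs $A\in\mathbb S_{\ge0}^{m\times r}$ and $B\in\mathbb S_{\ge0}^{r\times n}$, where $r$ and $n$ are part of the input.

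(a) For $m=1$, every pair is exact.

(b) For $m=2$, deciding exactness is $\Pi_2^p$-complete.

(c) For each fixed $m\ge3$, and also when $m$ is part of the input, deciding exactness and deciding density are both $\forall\exists\mathbb R$-complete.

*Proof.* Statement (a) was noted in Section 2, and (b) is Theorem 3.4. Hardness in (c) follows from Theorems 2.5 and 4.5, after appending zero rows to $A$ if necessary.

Exactness is expressed by the sentence
$$\forall M\in\mathcal Q(AB)\ \ \exists U\in\mathcal Q(A),\,V\in\mathcal Q(B):\ M=UV.$$
By Lemma 2.3(b), applied after normalizing the nonzero columns of $U$, the closure of $\mathcal Q(A)\mathcal Q(B)$ is the product of the closures of the two classes. Density is therefore expressed by the same sentence with $U$ and $V$ in these closures. Both problems belong to $\forall\exists\mathbb R$. ◇

## 5. Applications

### 5.1. Size of counterexamples

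The sign-stability of a Metzler sign-matrix can be decided on the single member of its class with entries in $\{-1,0,1\}$ [2, Section 3]. Exactness cannot be decided by examining matrices with entries of moderate size. This statement requires no complexity assumption.

**Proposition 5.1.** For every $k\ge1$, there is a pair $(A,B)$ of size polynomial in $k$, where $A$ has three rows and $AB$ has no zero entry, such that:

(a) The pair $(A,B)$ is not dense.

(b) Every $M\in\mathcal Q(AB)$ with $\max_{i,j}M_{ij}\le2^{2^k}\min_{i,j}M_{ij}$ belongs to $\mathcal Q(A)\mathcal Q(B)$.

In particular, $\mathcal Q(AB)\setminus\mathcal Q(A)\mathcal Q(B)$ contains integer matrices, and each of them has an entry with more than $2^k$ binary digits.

*Proof.* Apply Lemmas 4.3 and 4.2 to the single inequality $2^{2^{k+2}}<x(p^1)$, whose left side is computed by repeated squaring. The inequality is satisfiable, so (a) holds.

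Let $M$ be as in (b). After the diagonal scaling that makes $p^o=\mathbf 1$, the ratio $x(p^1)$ equals
$$\frac{M_{21}M_{1o}}{M_{11}M_{2o}}\le2^{2^{k+1}}.$$
By Lemma 4.3(a), some test is strongly passed, and Lemma 4.2(a) gives (b). Finally, by (a) some rational matrix in $\mathcal Q(AB)$ is not a product, and neither is any positive multiple of it. ◇

### 5.2. Sign-stability of block matrices

Let $\tilde A_i$ be Metzler sign-matrices, and let $\tilde B_{ij},\tilde C_{ij}$, $i\ne j$, be nonnegative sign-matrices of compatible sizes. Let $\tilde A$ have diagonal blocks $\tilde A_i$ and off-diagonal blocks $\tilde B_{ij}\tilde C_{ij}$. The interconnections with these patterns form the family $\mathcal F$ of real matrices with diagonal blocks in $\mathcal Q(\tilde A_i)$ and off-diagonal blocks in $\mathcal Q(\tilde B_{ij})\mathcal Q(\tilde C_{ij})$.

The criteria in [2, Section 4] are stated as necessary and sufficient under the assumption that every pair $(\tilde B_{ij},\tilde C_{ij})$ is exact. By Theorem 4.6, checking this assumption is $\forall\exists\mathbb R$-complete. The following elementary observation shows that it can be omitted.

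**Proposition 5.2.** With no exactness assumption, the following are equivalent:

(a) Every matrix in $\mathcal F$ is Hurwitz stable.

(b) The diagonal of $\tilde A$ is negative, and the directed graph of its off-diagonal entries is acyclic.

(c) Every matrix in $\mathcal Q(\tilde A)$ is Hurwitz stable.

*Proof.* Under (b), each matrix in $\mathcal Q(\tilde A)$ is permutation-similar to a triangular matrix with negative diagonal, which gives (c). Since $\mathcal F\subseteq\mathcal Q(\tilde A)$, statement (c) implies (a).

Assume (a), and write some member of $\mathcal F$ as $D+N$, where $D$ is its diagonal part and $N\ge0$. A Hurwitz stable Metzler matrix has negative diagonal entries, so the diagonal of $\tilde A$ is negative. For every $\delta>0$, the matrix $\delta D+N$ also belongs to $\mathcal F$. Letting $\delta\to0$ shows that no eigenvalue of $N$ has positive real part. By the Perron–Frobenius theorem, $N$ has spectral radius zero. It is therefore nilpotent, and its graph is acyclic. ◇
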